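# A Short Proof of the 0.5 Approximation Ratio of the Lexicographic Algorithm for the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khutoretskii, Bredikhin, and Zamyatin proved that the following algorithm is 0.5-approximate for the multiple knapsack problem with positive sizes and utilities. Fill the knapsacks greedily from the smallest to the largest, once taking the items by nonincreasing utility/size ratio and once by nonincreasing utility, and keep the better result. We give a short self-contained proof of this theorem, covering both the full and the truncated version of the first packing. The proof consists of one observation about consecutive knapsacks and two inductions of the same form. It uses no linear relaxation, exchange argument, or auxiliary instance.

Keywords: *multiple knapsack problem, greedy algorithm, lexicographic ordering, critical item, approximation ratio*

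## INTRODUCTION

In the Multiple Knapsack Problem (MKP) we are given $m$ knapsacks of known sizes and $n$ indivisible items, each with a positive size and a positive utility. The total utility of the items loaded into the knapsacks is to be maximized [1, 2]. The problem is NP-hard and admits a polynomial time approximation scheme [3], but greedy algorithms remain attractive for their speed.

For one knapsack, the analysis of greedy algorithms goes back to Dantzig [4]. Take the items by nonincreasing *efficiency* (utility divided by size) until one of them, the *critical item*, does not fit. The optimum is at most the utility of the loaded items plus that of the critical item. Hence the better of the packings by efficiency and by utility attains half of the optimum [1, 5].

For many knapsacks, half of the optimum can be obtained by separating a greedy solution of a linear relaxation into its whole and its split items [2, Theorem 10.4.2]. Khutoretskii, Bredikhin, and Zamyatin [6] showed that the two ordinary packings also suffice, provided that the knapsacks are filled in order of nondecreasing size. They call the resulting algorithm maxGI, and its variant with a truncated efficiency packing maxTGI. Their main result [6, Theorem 3 and Corollary 5] is that both algorithms are 0.5-approximate.

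The proof in [6], the only one known to us, takes twelve lemmas and two auxiliary theorems. Its main obstacle is that one item can be critical for several knapsacks, so the critical items need not form a placement. The authors therefore construct pairwise distinct substitutes for them, add artificial items that fill the gaps, and solve a linear relaxation of the enlarged instance by an exchange argument. They then match the substitutes with a further family of items, which is contained in the utility packing.

The purpose of this article is to prove the same result without these constructions. We keep the critical items, with their repetitions, and observe that *the first item put into a knapsack is worth at least as much as the critical item of the preceding knapsack*. These first items lie in different knapsacks, so they are automatically distinct.

The algorithms are due to [6], as is the plan of adding one item per knapsack to the efficiency packing and paying for these items with the utility packing. Our observation is related to [6, Lemma 5(ii)], which says that a knapsack passing over an earlier critical item holds only items too large for the earlier knapsack. We also compare solutions one threshold at a time, a standard device in the theory of greedy algorithms on matroids [7]. No result of these works is assumed below.

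## 1. STATEMENT OF THE PROBLEM

Let $A=\{1,\dots,m\}$ be the set of knapsacks, numbered so that their sizes satisfy $0<Q(1)\le\dots\le Q(m)$. Let $B$ be the set of items, $|B|=n$. An item $b$ has size $q(b)>0$, utility $v(b)>0$, and efficiency $d(b)=v(b)/q(b)$. For $S\subseteq B$, we write $q(S)$ and $v(S)$ for the total size and the total utility of $S$.

A *placement* is a sequence $X=(X_1,\dots,X_m)$ of pairwise disjoint subsets of $B$ with $q(X_a)\le Q(a)$ for all $a$. Its value is $V(X)=\sum_a v(X_a)$, and $V^*$ denotes the largest value of a placement. The *approximation ratio* of an algorithm is the largest $\varepsilon$ such that its output always has value at least $\varepsilon V^*$.

Put $B(a)=\{b\in B\mid q(b)\le Q(a)\}$ and $X_{\le k}=X_1\cup\dots\cup X_k$, with $X_{\le0}=\varnothing$. By the numbering of the knapsacks, every placement satisfies

$$X_{\le k}\subseteq B(k)\qquad\text{for all } k\in A. \tag{1}$$

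For every $S\subseteq B$ we have

$$v(S)=\int_0^\infty q\bigl(\{b\in S\mid d(b)>t\}\bigr)\,dt=\int_0^\infty\bigl|\{b\in S\mid v(b)>t\}\bigr|\,dt, \tag{2}$$

since an item $b\in S$ contributes $q(b)d(b)=v(b)$ to the first integral and $v(b)$ to the second.

## 2. LEXICOGRAPHIC PACKINGS

A total order $\prec$ on $B$ is a *$d$-ordering* if it lists the items by nonincreasing efficiency, and a *$v$-ordering* if it lists them by nonincreasing utility. Ties may be broken arbitrarily.

### 2.1. Algorithms GI and TGI

**Input:** an instance of MKP and a total order $\prec$ on $B$.

**Output:** a placement $X$.

Both algorithms fill the knapsacks $a=1,\dots,m$ in turn. The *candidates* for knapsack $a$ are the items of $B(a)\setminus X_{\le a-1}$, and they are examined in the order $\prec$. A candidate is added to $X_a$ if it fits into the remaining space and is rejected otherwise.

- **Algorithm GI** examines all candidates.
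- **Algorithm TGI**, the truncated version, stops filling the current knapsack at the first rejection.

In [6] these algorithms are written as lexicographic scans of the pairs $(a,b)\in A\times B$. The descriptions agree, because a pair in which $b$ is not a candidate for $a$ changes nothing. Each algorithm takes $O(mn)$ operations after sorting.

### 2.2. Properties of Algorithms GI and TGI

In both algorithms *the first candidate for a knapsack is always accepted*, since it fits into the empty knapsack.

From now on, $Y$ is the placement constructed by GI or TGI with a $d$-ordering $\prec$. Put

$$R(a)=B(a)\setminus Y_{\le a},\qquad A_1=\{a\in A\mid R(a)\ne\varnothing\}.$$

Thus $R(a)$ consists of the candidates for knapsack $a$ that were not put into it. For $a\in A_1$, the *critical item* $\beta(a)$ is the first element of $R(a)$ in the order $\prec$.

**Lemma 1.** *Let $a\in A_1$. Then*

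(i) *$\beta(a)$ and the items of $Y_a$ that precede it have total size greater than $Q(a)$;*

(ii) *if $a<m$ then $Y_{a+1}$ contains an item of utility at least $v(\beta(a))$.*

**Proof.** (i) All candidates preceding $\beta(a)$ are accepted. Hence either algorithm reaches $\beta(a)$, and it can reject this item only for lack of space.

(ii) The item $\beta(a)$ is a candidate for knapsack $a+1$. Let $f$ be the first candidate for that knapsack, so that $f\in Y_{a+1}$ and $f\preceq\beta(a)$. If $f\in B(a)$ then $f\in R(a)$, and so $f=\beta(a)$. Otherwise $q(f)>Q(a)\ge q(\beta(a))$ and $d(f)\ge d(\beta(a))$, whence $v(f)>v(\beta(a))$. □

## 3. ANALYSIS OF THE COMBINED ALGORITHMS

**Algorithm maxGI** constructs $Y$ by GI with a $d$-ordering and $X$ by GI with a $v$-ordering, and returns the placement of larger value. **Algorithm maxTGI** differs only in constructing $Y$ by TGI. The arguments below apply to the placements $X$ and $Y$ of either algorithm.

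### 3.1. Plan of the Proof

Put

$$W=\sum_{a\in A_1}v(\beta(a)),$$

where an item is counted once for each knapsack for which it is critical. We show that $V^*\le V(Y)+W$ and $W\le V(X)$.

In each proof we fix the set $H$ of items above a threshold and use induction over the knapsacks. At step $k$, either the packing has exhausted $B(k)\cap H$, which gives the required inequality directly, or knapsack $k$ contributes enough to continue the induction.

### 3.2. An Upper Bound for the Optimum

**Lemma 2.** $V^*\le V(Y)+W$.

**Proof.** Let $O$ be an optimal placement. Put $Z_a=Y_a\cup\{\beta(a)\}$ for $a\in A_1$ and $Z_a=Y_a$ otherwise; these sets need not be disjoint. Fix $t\ge0$ and let $H=\{b\in B\mid d(b)>t\}$. We prove by induction on $k=0,\dots,m$ that

$$\sum_{a\le k}q(O_a\cap H)\le\sum_{a\le k}q(Z_a\cap H). \tag{3}$$

For $k=0$ both sides vanish. For $k\ge1$ there are two cases.

1. $B(k)\cap H\subseteq Y_{\le k}$. By (1), the left side of (3) is at most $q(B(k)\cap H)\le q(Y_{\le k}\cap H)$, which is at most the right side.

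2. $B(k)\cap H\not\subseteq Y_{\le k}$. Then $R(k)$ meets $H$. Hence $\beta(k)$ exists and belongs to $H$, as do all items preceding it. Lemma 1(i) gives $q(Z_k\cap H)>Q(k)\ge q(O_k\cap H)$. Adding this to the inequality for $k-1$ yields (3).

Now integrate (3) with $k=m$ over $t$. By (2), we obtain $V^*\le\sum_a v(Z_a)=V(Y)+W$. □

### 3.3. A Lower Bound for the Utility Packing

**Lemma 3.** $W\le V(X)$.

**Proof.** Fix $t\ge0$ and let

$$H=\{b\in B\mid v(b)>t\},\qquad J_k=\{a\in A_1\mid a\le k,\ \beta(a)\in H\}.$$

We prove by induction on $k=0,\dots,m$ that

$$|J_k|\le|X_{\le k}\cap H|. \tag{4}$$

For $k=0$ both sides vanish. For $k\ge1$ there are again two cases.

1. $B(k)\cap H\subseteq X_{\le k}$. To each $a\in J_k$ with $a<k$ assign an item of $Y_{a+1}\cap H$, which exists by Lemma 1(ii). If $k\in J_k$, assign to $k$ the item $\beta(k)\in R(k)\cap H$. The sets $Y_2,\dots,Y_k,R(k)$ are pairwise disjoint subsets of $B(k)$, so the assigned items are distinct elements of $B(k)\cap H$. Therefore $|J_k|\le|B(k)\cap H|\le|X_{\le k}\cap H|$.

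2. $B(k)\cap H\not\subseteq X_{\le k}$. Then, in the construction of $X$, some candidate for knapsack $k$ belongs to $H$. The first candidate in the $v$-ordering also belongs to $H$, and it is accepted. In passing from $k-1$ to $k$, the right side of (4) thus grows by at least one, and the left side by at most one.

Now integrate (4) with $k=m$ over $t$. A knapsack $a\in A_1$ belongs to $J_m$ exactly when $t<v(\beta(a))$, so the left side gives $W$. By (2), the right side gives $V(X)$. □

### 3.4. The Main Result

**Theorem 1.** *For every instance of MKP with positive sizes and utilities and with the knapsacks ordered by nondecreasing size, the two placements constructed by Algorithm* maxGI *or by Algorithm* maxTGI *satisfy*

$$V(X)+V(Y)\ge V^*.$$

*Hence each algorithm returns a placement of value at least $0.5V^*$, in time $O(mn)$ after sorting.*

**Proof.** By Lemmas 2 and 3,

$$V^*\le V(Y)+W\le V(Y)+V(X)\le2\max\{V(X),V(Y)\}.$$

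The time bound holds because each algorithm performs two packings. □

Taking $m$ copies of the usual example for one knapsack shows that the constant is exact.

**Corollary 1.** *For every fixed $m\ge1$, the approximation ratio of each of Algorithms* maxGI *and* maxTGI *equals* 0.5.

**Proof.** For a positive integer $N$, take $m$ knapsacks of size $2N$, $m$ items of size $N+1$ and utility $N+2$, and $2m$ items of size and utility $N$. The larger items come first in both orderings, so each packing puts one of them, and nothing else, into every knapsack. The output has value $m(N+2)$, whereas $V^*\ge2mN$. Since $(N+2)/(2N)\to0.5$ as $N\to\infty$, the bound of Theorem 1 cannot be improved. □

**Remark.** The induction of Lemma 2 also gives the auxiliary result [6, Theorem 1] on divisible items, which we did not need. Suppose that knapsack $a$ may hold parts of items only from a set $C(a)$, where $C(1)\subseteq\dots\subseteq C(m)$; here the sizes of the knapsacks may be in any order. Fill the knapsacks in turn, taking as much as possible of each permitted item in a $d$-ordering.

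Let $H=\{b\mid d(b)>t\}$. For each $k$, either $C(k)\cap H$ is entirely placed in the first $k$ knapsacks, or knapsack $k$ is completely filled with parts of items of $H$. By induction, the first $k$ knapsacks hold at least as much of $H$, measured by size, as in any admissible fractional placement. Taking $k=m$ and integrating over $t$ shows that the greedy fractional placement is optimal.

## CONCLUSION

The analysis of Algorithms maxGI and maxTGI reduces to the same two inequalities as for a single knapsack. The efficiency packing falls short of the optimum by at most the total utility of the critical items, and the utility packing collects at least this amount. The only new fact needed to handle repeated critical items is Lemma 1(ii). Since that lemma holds with or without truncation, no comparison between GI and TGI is required.

## REFERENCES

1. S. Martello and P. Toth, *Knapsack Problems: Algorithms and Computer Implementations* (Wiley, Chichester, 1990).
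2. H. Kellerer, U. Pferschy, and D. Pisinger, *Knapsack Problems* (Springer, Berlin, 2004).
3. C. Chekuri and S. Khanna, "A Polynomial Time Approximation Scheme for the Multiple Knapsack Problem," SIAM J. Comput. **35** (3), 713–728 (2005).
4. G. B. Dantzig, "Discrete-Variable Extremum Problems," Oper. Res. **5** (2), 266–277 (1957).
5. A. Mu'alem and N. Nisan, "Truthful Approximation Mechanisms for Restricted Combinatorial Auctions," Games Econom. Behav. **64** (2), 612–631 (2008).
6. A. B. Khutoretskii, S. V. Bredikhin, and A. A. Zamyatin, "A Lexicographic 0.5-Approximation Algorithm for the Multiple Knapsack Problem," J. Appl. Ind. Math. **12** (2), 264–277 (2018).
7. J. Edmonds, "Matroids and the Greedy Algorithm," Math. Programming **1**, 127–136 (1971).
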